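# Booking Jobs on Arrival in Machine Learning Clusters: Optimal Competitive Ratios for Uniform Workloads

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cluster schedulers such as OASiS fix the whole schedule of a training job when it arrives, and collect a utility that decreases with its completion delay. The guarantee of OASiS deteriorates with the timespan $T$. We ask for which utility curves a dependence on $T$ is unavoidable. We answer this for uniform workloads, which consist of identical elastic jobs, a fixed number of which exactly fill the cluster for one slot. If utility vanishes after delay $D$ and the timespan is arbitrary, the optimal randomized competitive ratio of the worst curve is exactly the Landau constant $\sum_{d\le D}\binom{2d}{d}^2 16^{-d}=\frac1\pi\ln(D+1)+O(1)$. We obtain the optimal ratio of every log-convex and every log-concave curve, and of any other curve up to a constant factor. It is at most $2$ for sigmoids and grows as $\ln\ln T$ under hyperbolic decay. Under size assumptions, the upper bounds extend to jobs that share a curve but differ in size, priority and resource demands, at the cost of factors independent of $T$.

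## I. Introduction

A training job in a shared machine learning (ML) cluster runs on workers and parameter servers, whose numbers may change from slot to slot. Its owner values an early result more than a late one. Bao, Peng, Wu and Li [1] model this by a non-increasing utility of the completion delay. Their algorithm, OASiS, either rejects an arriving job or immediately *books* all resources that the job will use.

Booking has a cost. A distant slot that is given to a job today may be worth much more to a job that arrives tomorrow. Accordingly, the competitive ratio in [1] grows with the timespan $T$, with the cluster size, and with the ratio of the largest to the smallest attainable utility. For the decaying sigmoid utilities in the experiments of [1], that bound grows linearly in $T$.

Which utility curves really make booking costly, and which curve is the worst? To isolate the role of the curve, we study *uniform workloads*: all jobs are identical, and $m$ of them exactly fill the cluster for one slot. Arrivals are chosen by an oblivious adversary. A job completed with delay $d$ retains a fraction $g_d$ of its utility.

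The answer is not monotone in the speed of decay. Constant, exponential and sigmoid curves all admit a ratio of at most $2$. The curve $1/(d+1)$ forces a ratio asymptotic to $\ln\ln T$. Among curves that vanish after delay $D$, a worst one is

$$k_d=\binom{2d}{d}4^{-d}\sim\frac1{\sqrt{\pi d}}\qquad(0\le d\le D).$$

Its optimal ratio over arbitrary timespans is exactly

$$L_D=\sum_{d=0}^D k_d^2 .$$

This is Landau's constant, the largest possible $D$-th partial sum of the Taylor coefficients of an analytic function bounded by $1$ in the unit disc [11].

Our algorithm draws one delay threshold at the start and then books jobs first come, first served. Its analysis reduces an arbitrary arrival sequence to a convolution inequality. The threshold probabilities that solve this inequality are proportional to Taylor coefficients of a Blaschke product, which is how $L_D$ enters. The matching lower bounds release bursts of jobs at the times of a renewal process. They hold for all booking algorithms, including those that leave slots idle or spread a job over several slots.

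## II. Related Work

### A. Online Resource Allocation in Clusters

The primal-dual approach of [1] has been extended to richer training models, for example in [2]. For jobs that must start on arrival, tight ratios logarithmic in the ranges of values and durations are known [3], [4]. Commitment to jobs with hard deadlines is studied in [10].

A single slot of our model resembles a flight with fare classes $g_0,\dots,g_D$. Ball and Queyranne [5] showed that the optimal ratio for such a flight, with divisible capacity, is $\sum_d(g_d-g_{d+1})/g_d$. In a cluster, the adversary cannot realize this worst case in all slots at once. Theorem 4 shows that, up to constants, the denominator $g_d$ should be replaced by the average of $g_0,\dots,g_d$.

### B. Admission Control with Decaying Values

Threshold admission goes back to Naor [6]. The closest earlier work is by Fiat, Mansour and Nadav [7]. For identical packets in a FIFO queue whose value falls linearly with delay, they proved that the golden ratio is the optimal competitive ratio. They also describe extensions to more general loss models. Feldman and Naor [8] improved the bounds for packets with different values. Gafni and Yaish [9] study exponential discounting without booking.

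Theorem 1 gives the optimal randomized ratio of a slotted FIFO queue for every curve, and Theorem 2 recovers the golden ratio as a limit. We are not aware of an earlier determination of the worst curve, or of the curves that admit a bounded ratio.

Our classical tools are Landau's theorem [11], Kaluza's sign lemma [12], the Eneström–Kakeya argument, an elementary renewal estimate (cf. [14]), and random selection of a priority class (cf. [15]).

## III. Problem Model

### A. Cluster and Jobs

We use the model of [1]. There are $H$ servers for workers, $K$ servers for parameter servers, $R$ resource types, and slots $1,\dots,T$. Job $i$ arrives in slot $a_i$, needs $W_i$ worker-slots, and may use at most $N_i$ workers at a time. In a slot where it has $y$ workers it needs $z$ parameter servers, where $\xi_i y\le z\le y$. Here $\xi_i\le1$ is the ratio of worker bandwidth to parameter-server bandwidth. Placements must respect all server capacities. The *delay* of a job is its last active slot minus $a_i$.

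A *booking algorithm* either rejects an arriving job or irrevocably fixes its whole schedule, before seeing the next job.

### B. Utility Curves and Uniform Workloads

A *curve* is a sequence $1=g_0\ge g_1\ge\dots\ge g_D\ge0$, with $g_d=0$ for all other integers $d$. Delays above $D$ earn nothing and are never booked. Since all delays are below $T$, an infinite curve can be cut at $D=T-1$. A curve with $g_D>0$ is *log-convex* (*log-concave*) if $g_{d+1}/g_d$ is non-decreasing (non-increasing) for $0\le d<D$.

In a *uniform workload*, all jobs are copies of one job with $W\le N$. The cluster holds at most $mW$ workers at a time. It can run $m$ jobs side by side, each with $W$ workers and its parameter servers. A job with delay $d$ earns $g_d/m$, where the factor $1/m$ is only a normalization. None of our bounds depends on $m$ or $W$.

### C. Offline Benchmark

Let $\mathrm{OPT}$ be the largest total utility of a feasible offline schedule. Let $c_T(g)$ be the infimum of $c$ such that some randomized booking algorithm satisfies $\mathrm{OPT}\le c\,\mathbb E[\mathrm{ALG}]$ on every uniform arrival sequence with timespan $T$. The algorithm knows $g$ and $T$. Put $c(g)=\sup_Tc_T(g)$.

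**Table I: Notation**

| Symbol | Meaning |
|---|---|
| $\Delta_d$ | $g_d-g_{d+1}$, for $d\ge0$ |
| $G_d$ | $g_0+\dots+g_d$, and $0$ for $d<0$ |
| $(g*p)_n$ | $\sum_{d=0}^n g_dp_{n-d}$ |
| $x^+$ | $\max(x,0)$ |

## IV. Online Algorithm

### A. Problem Reformulation

We first treat jobs as divisible. Mass $n_t\ge0$ arrives in slot $t$, each slot serves at most one unit, and a unit served with delay $d$ earns $g_d$.

*Policy $\ell$* puts arriving mass into the earliest free capacity. It rejects whatever would have delay above $\ell$ or would fall after slot $T$. Let $Q^\ell_t$ be the mass booked in slots $t,t+1,\dots$ just after the arrivals of slot $t$. Then $Q_0^\ell=0$ and

$$Q_t^\ell=\min\{M_t^\ell,\ (Q_{t-1}^\ell-1)^++n_t\},\qquad M_t^\ell=1+\min\{\ell,T-t\}.\tag{1}$$

We include policy $-1$, which rejects everything. Let $V_\ell$ be the utility of policy $\ell$, and let $A_\ell=\sum_t\min\{Q_t^\ell,1\}$ be the mass that it admits. Put $A_\ell=0$ for $\ell<0$.

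**Lemma 1 (Throughput).** *$A_\ell$ is the largest mass that any divisible schedule can serve with delay at most $\ell$. The increments $\alpha_\ell=A_\ell-A_{\ell-1}$, $\ell\ge0$, are non-negative and non-increasing.*

**Lemma 2 (Delay Profile).** *For all $\ell,s\ge0$, policy $\ell$ serves mass at least $A_\ell-A_{\ell-s-1}$ with delay at most $s$.*

Appendix A proves both lemmas. Since $g_d=\sum_{s\ge d}\Delta_s$, the utility of any schedule is $\sum_s\Delta_s\cdot(\text{mass with delay at most }s)$. Give each job of a uniform workload mass $1/m$. Then, for $0\le\ell\le D$,

$$\mathrm{OPT}\le\sum_s\Delta_sA_s=\sum_dg_d\alpha_d,\qquad V_\ell\ge\sum_s\Delta_s(A_\ell-A_{\ell-s-1})=(g*\alpha)_\ell .\tag{2}$$

The arrival sequence now enters only through $\alpha$. By Lemma 1 we can write $\alpha_d=\sum_{s=d}^D\mu_s$ for $d\le D$, with $\mu_s\ge0$. Then

$$\sum_dg_d\alpha_d=\sum_s\mu_sG_s,\qquad(g*\alpha)_\ell=\sum_s\mu_s(G_\ell-G_{\ell-s-1}).\tag{3}$$

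This leads to the linear program

$$\rho(g)=\min\Big\{\sum_{\ell=0}^Dx_\ell\ :\ x\ge0,\ \ \sum_{\ell=0}^Dx_\ell(G_\ell-G_{\ell-s-1})\ge G_s\ \text{ for }0\le s\le D\Big\}.\tag{4}$$

### B. Online Algorithm

> **Algorithm 1: Booking with a random threshold**
>
> *Input:* a feasible solution $x$ of (4).
>
> 1. Draw $\ell\in\{0,\dots,D\}$ once, with probability proportional to $x_\ell$.
> 2. When job $i$ arrives, find the first slot $t\ge a_i$ that holds fewer than $m$ jobs.
> 3. If $t\le\min\{a_i+\ell,T\}$, book job $i$ in slot $t$ with $W$ workers. Otherwise reject it.

On a uniform workload all masses are multiples of $1/m$. Policy $\ell$ therefore never splits a job, and it coincides with steps 2 and 3.

### C. Subroutine for Computing the Weights

Program (4) has an explicit feasible solution. Define the *inverse sequence* $h$ of $g$ by $(g*h)_n=1$ for all $n\ge0$. Taking differences gives

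$$h_0=1,\qquad h_n=\sum_{d=0}^{n-1}\Delta_dh_{n-1-d}\ \ge0 .$$

Set $x_\ell=\sum_{j\ge0}\Delta_{\ell+j}h_j\ge0$. For $0\le d\le D$,

$$\sum_{\ell\ge d}x_\ell\, g_{\ell-d}=\sum_{n\ge0}\Delta_{d+n}(g*h)_n=g_d .\tag{5}$$

Summing over $d\le s$ shows that $x$ meets every constraint of (4) with equality. It can be computed in $O(D^2)$ arithmetic operations, and its objective value is

$$\kappa(g)=\sum_{d=0}^Dg_dh_d .$$

### D. Theoretical Analysis

Theorems 1–4 concern uniform workloads. Call an algorithm *gap-free* if its booked worker capacity is always non-increasing from the current slot onward. A FIFO queue is gap-free, and so is Algorithm 1.

**Theorem 1 (Competitive Ratio).** *For every curve and every $T$, Algorithm 1 is $(\sum_\ell x_\ell)$-competitive. Hence $c(g)\le\rho(g)\le\kappa(g)$. As $T\to\infty$, the optimal ratio of randomized gap-free algorithms tends to $\rho(g)$.*

Appendix B gives the proof. For the two main families of curves, leaving gaps does not help.

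**Theorem 2 (Exact Ratios).**

*(a) If $g$ is log-convex, then $c(g)=\kappa(g)$. For $T=D+1$ we have $\kappa(g)-1\le c_T(g)\le\kappa(g)$.*

*(b) If $g$ is log-concave, then*

$$c(g)=\rho(g)=\max_{0\le j\le D}\ \frac{g_{j+1}+\Delta_jG_D}{g_jg_{j+1}+\Delta_jG_j}\ \le\ 2 .$$

*The deterministic threshold $\ell=\max\{d:g_d\ge1/2\}$ is $2$-competitive.*

Appendix C gives the proof. The next theorem identifies the worst curve, with no assumption on its shape.

**Theorem 3 (Worst Curve).** *For each $D$, the maximum of $c(g)$ over all curves equals $L_D$, and $g=(k_0,\dots,k_D)$ attains it. For each timespan $T$,*

$$L_{T-1}-\tfrac1\pi\ \le\ \sup_gc_T(g)\ \le\ L_{T-1}.$$

Appendix D gives the proof. It is known that $1\le L_D-\frac1\pi\ln(D+1)<1.0663$ [13].

**Theorem 4 (All Curves).** *Let $J(g)=\sum_{d\ge0}(d+1)\Delta_d/G_d$. Then $J(g)/e\le c(g)\le2J(g)$, and $c_T(g)\ge J(g)/e-1$ for $T=D+1$. Consequently, an infinite curve admits a ratio bounded independently of $T$ if and only if its series $J(g)$ converges.*

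Appendix E gives the proof.

Uniform workloads are instances of the model of [1], so the lower bounds above apply to that model. The upper bounds extend to heterogeneous jobs as follows. Job $i$ now has a size $v_i$ and a priority $\gamma_i\in[1,\theta]$, and it earns $\gamma_iv_ig_d$ at delay $d$.

**Theorem 5 (Heterogeneous Jobs).**

*(a) Suppose that the cluster holds at most $C$ workers at a time, and that any jobs of total work at most $C$ can be completed together in one slot. Let $v_i=W_i/C\le\varepsilon<1$. For every $T$, there is a randomized booking algorithm with ratio $(1+\ln\theta)\rho(g)/(1-\varepsilon)$.*

*(b) Suppose that the $H$ worker hosts are identical, that the $K$ parameter-server hosts are identical, and that jobs may finish after slot $T$. Let $\omega_i\le1$ and $\psi_i\le1$ be the largest fractions of any one resource of a host used by a worker and by a parameter server of job $i$, respectively. Let $v_i=W_i(\omega_i/H+\xi_i\psi_i/K)$. Suppose that a known positive integer $P$ satisfies*

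$$W_i/N_i\le P\le\xi_iW_i\quad\text{and}\quad v_i\le P/12\qquad\text{for all }i,$$

*and that $\eta=g_{2P-1}>0$. Put $\hat g_j=g_{(j+2)P-1}/\eta$. Then there is a randomized booking algorithm with ratio $96R(1+\ln\theta)\rho(\hat g)/\eta$.*

Appendix F gives the proof. In (b), each job can finish in $P$ slots, keeps at least one parameter server busy at that speed, and takes a bounded share of the cluster. If $g$ is log-concave, so is $\hat g$. The ratio is then $O(R(1+\ln\theta)/\eta)$, whatever the values of $T$, $H$ and $K$. We do not claim that Theorem 5 is tight.

## V. Performance Evaluation

We evaluate the formulas on standard curves. All entries of Table II are analytical. Asymptotics are for $D\to\infty$, with $0<q,\beta<1$ and the sigmoid parameters $a>0$ and $b$ fixed. The last column is the ratio of [5] for a single slot in isolation.

**Table II: Optimal ratios on uniform workloads**

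| Curve $g_d$, $0\le d\le D$ | $c(g)$ | $\sum_d\Delta_d/g_d$ |
|---|---|---|
| hard deadline, $1$ | $1$ | $1$ |
| linear, $1-d/(D+1)$ | $\to(1+\sqrt5)/2$ | $\sim\ln D$ |
| exponential, $q^d$ | $1+q-q^{D+1}$ | $1+(1-q)D$ |
| sigmoid, $\propto1/(1+e^{a(d-b)})$ | $\le2$ | $\Theta(D)$ |
| hyperbolic, $1/(d+1)$ | $\sim\ln\ln D$ | $\sim\ln D$ |
| power law, $\prod_{j=1}^d(1-\beta/j)\asymp d^{-\beta}$ | $\sim\frac{\sin\pi\beta}{\pi}\ln D$ | $\sim\beta\ln D$ |

**Derivations.** The first four curves are log-concave. By Appendix C, $1/c(g)$ is the height at which the linear interpolations of $g_\ell$ and $G_\ell/G_D$ cross. For the linear curve, the limiting height solves $y=1-y^2$, in agreement with [7].

The exponential curve is also log-convex, with $h_d=1-q$ for $1\le d\le D$. It shows that the bound $2$ in Theorem 2(b) cannot be lowered.

The last two curves are log-convex, and their inverse sequences have generating function $1/((1-\zeta)\sum_dg_d\zeta^d)$. For the power law this is $(1-\zeta)^{-\beta}$, so $g_dh_d\sim1/(\Gamma(\beta)\Gamma(1-\beta)d)$. For the hyperbolic curve it is $\zeta/((1-\zeta)\ln\frac1{1-\zeta})$. The coefficients are monotone by Lemma 4, so Karamata's Tauberian theorem [16, XIII.5] gives $h_d\sim1/\ln d$.

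**Comparison of guarantees.** For unit jobs and one resource type, the bound stated in [1] is at least $2\ln(4Tm/g_{T-1})$. With $T=300$ and $m=50$, it exceeds $22$ for every curve, while Theorem 3 gives less than $2.9$. For the sigmoid with $a=1$ and $b=15$, it exceeds $580$, while Theorem 2 gives $2$ deterministically. These are worst-case guarantees, and OASiS is designed for a wider class of inputs.

**The role of booking.** If decisions about unit jobs may be postponed, running the newest waiting jobs in each slot is $2$-competitive for every curve. This follows from the usual greedy charging argument. A job that the optimum runs in slot $t$ was either run no later by this rule, or was waiting while the rule filled slot $t$ with jobs at least as valuable. The unbounded ratios in Table II are therefore caused by booking.

## VI. Conclusion

On uniform workloads, the shape of the utility curve determines whether the cost of booking on arrival grows with the timespan. The cost is at most $2$ for log-concave curves, and its maximum over all curves is the Landau constant. A single random threshold attains these bounds. For curves that are neither log-convex nor log-concave, we have determined the ratio exactly among gap-free algorithms, and within a factor $2e$ among all algorithms. Its exact value for those curves remains open.

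## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* We use a standard busy-period argument. For a family $\mathcal I$ of disjoint intervals of slots and for $\ell\ge-1$, put

$$E_\ell(\mathcal I)=\sum_{[t',t]\in\mathcal I}\big(n_{t'}+\dots+n_t-(t-t')-M_t^\ell\big).$$

At most $t-t'+M_t^\ell$ slots can serve arrivals from $[t',t]$ with delay at most $\ell$. So every schedule serves at most $\sum_tn_t-E_\ell(\mathcal I)$ with such delays.

Now run policy $\ell$, and cut the time axis before each slot $t'$ with $Q^\ell_{t'-1}\le1$. In each piece that contains a rejection, take the interval from its first slot $t'$ to its last slot $t$ with a rejection. Nothing is carried into $t'$, a full unit is served in each of the slots $t',\dots,t-1$, and $Q_t^\ell=M_t^\ell$. The mass admitted during $[t',t]$ is thus exactly $t-t'+M^\ell_t$. These intervals contain all rejections, so

$$A_\ell=\sum_tn_t-\max_{\mathcal I}E_\ell(\mathcal I).$$

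This proves that $A_\ell$ is optimal, and hence non-decreasing in $\ell$. Each $M_t^\ell$ is concave in $\ell$, so the maximum is convex in $\ell$. Therefore $A_\ell$ is concave for $\ell\ge-1$. ∎

*Proof of Lemma 2.* The case $s\ge\ell$ is immediate, so let $s<\ell$. Induction on $t$ in (1) gives $Q_t^j\le Q_t^{j-1}+1$ for every $j\ge0$. Hence

$$(Q_t^\ell-s-1)^+\le Q_t^{\ell-s-1}.$$

The mass admitted in slot $t$ with delay at most $s$ is

$$\min\{Q_t^\ell,s+1\}-\min\{(Q^\ell_{t-1}-1)^+,s+1\}.$$

Sum over $t$ and shift the index of the second term, using $Q_0^\ell=0$ and $Q_T^\ell\le1$. The total is

$$\sum_t\Big(\min\{Q_t^\ell,s+1\}-\min\{(Q^\ell_t-1)^+,s+1\}\Big)=\sum_t\Big(\min\{Q_t^\ell,1\}-\min\{(Q_t^\ell-s-1)^+,1\}\Big).$$

The two summands agree because each is the length of $[(Q^\ell_t-1)^+,Q^\ell_t]\cap[0,s+1]$. The right side is at least $A_\ell-A_{\ell-s-1}$. ∎

## Appendix B: Proof of Theorem 1

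### A. A Renewal Adversary

Fix $1=p_0\ge\dots\ge p_D\ge0$. Release bursts of $m(D+1)$ jobs in slots $1=t_1<t_2<\dots$, up to slot $T$. The gaps $\sigma_j=t_{j+1}-t_j\in\{1,\dots,D+1\}$ are independent, with $\Pr(\sigma_j>d)=p_d$. Let $U_t$ be the expected number of bursts in slots $1,\dots,t$, with $U_t=0$ for $t\le0$.

**Lemma 3.** *Let $r_d\ge g_d$ for $0\le d\le D$. Put $w=r*p$, $w_{-1}=0$, and $\Lambda=\sum_{d=0}^D(w_d-w_{d-1})^+$. Then*

$$c_T(g)\ge\frac1\Lambda\sum_{d=0}^Dg_dp_d\frac{U_{T-d}}{U_T},\qquad c(g)\ge\frac1\Lambda\sum_{d=0}^Dg_dp_d .$$

*For gap-free algorithms, $\Lambda$ may be replaced by $\max_{0\le d\le D}w_d$.*

*Proof.* Offline, we can fill slot $t_j+d$ from burst $j$ whenever $d<\sigma_j$ and $t_j+d\le T$. So $\mathbb E[\mathrm{OPT}]\ge\sum_dg_dp_dU_{T-d}$.

Fix a booking algorithm. Let $u^j_d\in[0,1]$ be the fraction of the worker capacity of slot $t_j+d$ that is booked just after burst $j$. It is zero if $d>D$ or $t_j+d>T$.

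An admitted job occupies at least $W$ worker-slots, and its utility is determined by the last of them. Since $g$ is non-increasing and $r\ge g$, burst $j$ earns at most

$$\sum_{d=0}^Dr_d\big(u_d^j-u^{j-1}_{d+\sigma_{j-1}}\big),$$

where the subtracted term is absent for $j=1$. Regrouping, with $r_d=0$ for $d<0$, gives

$$\mathrm{ALG}\le\sum_{j:\,t_j\le T}\ \sum_{d=0}^Du^j_d\,(r_d-r_{d-\sigma_j}).$$

The last burst leaves no boundary term, because its $u_d^j$ vanishes for $d\ge\sigma_j$.

The gap $\sigma_j$ is independent of $t_j$ and $u^j$, and

$$r_d-\mathbb E[r_{d-\sigma_j}]=r_d-\sum_{s=1}^d(p_{s-1}-p_s)r_{d-s}=w_d-w_{d-1}.$$

Hence $\mathbb E[\mathrm{ALG}]\le\Lambda U_T$. If the algorithm is gap-free, then $u^j$ is non-increasing, and

$$\sum_du^j_d(w_d-w_{d-1})=\sum_d(u^j_d-u^j_{d+1})w_d\le\max_dw_d .$$

A $c$-competitive algorithm has $\mathbb E[\mathrm{OPT}]\le c\,\mathbb E[\mathrm{ALG}]$, which gives the bound for fixed $T$. Finally, $0\le U_T-U_{T-d}\le d$ and $U_T\ge T/(D+1)$, so $U_{T-d}/U_T\to1$ as $T\to\infty$. ∎

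### B. Proof of the Theorem

Let $x$ be feasible for (4). By (2) and (3), every divisible instance satisfies

$$\sum_\ell x_\ell V_\ell\ \ge\ \sum_s\mu_sG_s=\sum_s\Delta_sA_s.\tag{6}$$

On a uniform workload the right side is at least $\mathrm{OPT}$. This proves the upper bound, and Section IV-C gives $\rho\le\kappa$.

The dual of (4) maximizes $\sum_s\mu_sG_s$ over $\mu\ge0$, subject to $\sum_s\mu_s(G_\ell-G_{\ell-s-1})\le1$ for $0\le\ell\le D$. By (3), strong duality and rescaling, there is a sequence $1=p_0\ge\dots\ge p_D\ge0$ with

$$\rho(g)=\frac{\sum_dg_dp_d}{\max_{\ell\le D}(g*p)_\ell}.$$

Lemma 3 with this $p$ and $r=g$ gives the lower bound for gap-free algorithms. ∎

## Appendix C: Proof of Theorem 2

### A. Log-Convex Curves

**Lemma 4.** *Let $r$ be a log-convex curve on $\{0,\dots,D\}$, with inverse sequence $p$. Then $1=p_0\ge\dots\ge p_D\ge0$. If $g\le\lambda r$, then $c(g)\ge\lambda^{-1}\sum_dg_dp_d$, and for $T=D+1$,*

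$$c_T(g)\ge\frac1\lambda\sum_{d=0}^Dg_dp_d\Big(1-\frac dT\Big)\ge\frac1\lambda\sum_{d=0}^Dg_dp_d-1 .$$

*Proof.* Section IV-C gives $p\ge0$. Monotonicity is Kaluza's lemma [12], whose proof we recall. The differences $\pi_s=p_{s-1}-p_s$ satisfy

$$r_n=\sum_{s=1}^n\pi_sr_{n-s}\qquad(n\ge1).\tag{7}$$

So $\pi_1=r_1\ge0$. If $\pi_1,\dots,\pi_n\ge0$ and $n<D$, log-convexity gives

$$\pi_{n+1}=r_{n+1}-\sum_{s=1}^n\pi_sr_{n+1-s}\ \ge\ r_{n+1}-\frac{r_{n+1}}{r_n}\sum_{s=1}^n\pi_sr_{n-s}=0 .$$

Apply Lemma 3 with the majorant $\lambda r$. Then $w\equiv\lambda$, so $\Lambda=\lambda$, and the bound on $c(g)$ follows.

Equation (7) is also the renewal equation for the probability of a burst in slot $n+1$. That probability therefore equals $r_n$ for $n\le D$. Since $r$ is non-increasing, $U_{T-d}/U_T\ge1-d/T$ when $T=D+1$. The last inequality of the lemma follows from $(d+1)r_dp_d\le(r*p)_d=1$. ∎

Part (a) follows from Theorem 1 and Lemma 4 with $r=g$ and $\lambda=1$.

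### B. Log-Concave Curves

*Lower bound.* Fix $j$. Put $\delta=\Delta_j/g_j$ and $p=(1,\delta,\dots,\delta)$, and take $r=g$ in Lemma 3. Then $w_\ell=(1-\delta)g_\ell+\delta G_\ell$, and for $\ell<D$,

$$w_{\ell+1}-w_\ell=g_\ell\Big(\frac{g_{\ell+1}}{g_\ell}-\frac{g_{j+1}}{g_j}\Big).$$

This is non-negative for $\ell<j$ and non-positive for $\ell\ge j$. So $\Lambda=w_j$, and

$$c(g)\ge\frac{1-\delta+\delta G_D}{w_j}=\frac{g_{j+1}+\Delta_jG_D}{g_jg_{j+1}+\Delta_jG_j}.\tag{8}$$

*Upper bound.* Every curve satisfies

$$G_\ell-G_{\ell-s-1}\ \ge\ \begin{cases}(s+1)g_\ell\ \ge\ g_\ell\,G_s,& s\le\ell,\\[2pt] (G_\ell/G_D)\,G_s,& s\ge\ell.\end{cases}\tag{9}$$

If $g_D=1$, then threshold $D$ has ratio $1$ and we are done. Otherwise $g_\ell-G_\ell/G_D$ is non-negative at $\ell=0$ and negative at $\ell=D$. So there are $j<D$ and a distribution $\nu$ on $\{j,j+1\}$ with

$$\mathbb E_\nu[g_\ell]=\mathbb E_\nu[G_\ell/G_D]=:y .$$

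Use the first case of (9) for $s\le j$, and the second for $s\ge j+1$. This shows that $x=\nu/y$ is feasible for (4), so $\rho(g)\le1/y$.

The adversary built for this $j$ has $w_{j+1}=w_j$. Averaging over $\nu$ gives $w_j=y(1-\delta+\delta G_D)$. Hence $1/y$ equals the right side of (8), which proves the formula.

*The deterministic threshold.* Let $\ell=\max\{d:g_d\ge1/2\}$. Log-concavity gives $g_{\ell+1+d}\le g_{\ell+1}g_d\le g_d/2$ for all $d\ge0$. Summing over $d$ gives $G_\ell\ge G_D/2$. By (9), weight $2$ on this one threshold is feasible for (4). ∎

## Appendix D: Proof of Theorem 3

Landau's theorem [11] states that if $F(\zeta)=\sum_jF_j\zeta^j$ is analytic with $|F|\le1$ for $|\zeta|<1$, then $|F_0+\dots+F_D|\le L_D$.

Let $g(\zeta)=\sum_{d=0}^Dg_d\zeta^d$. For $|\zeta|<1$,

$$|(1-\zeta)g(\zeta)|=\Big|1-\sum_{d=0}^D\Delta_d\zeta^{d+1}\Big|\ge1-|\zeta|>0 .$$

So $g(\zeta)=\prod_{j=1}^D(1-\lambda_j\zeta)$ with $|\lambda_j|\le1$, where some $\lambda_j$ may be zero. The coefficients are real, so the multiset $\{\lambda_j\}$ is closed under conjugation. Therefore

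$$F(\zeta):=\frac{\zeta^Dg(1/\zeta)}{g(\zeta)}=\prod_{j=1}^D\frac{\zeta-\overline{\lambda_j}}{1-\lambda_j\zeta}$$

is analytic and bounded by $1$ in the open disc.

Let $x$ be the weights of Section IV-C. Equation (5) says exactly that

$$g(\zeta)\sum_{j=0}^Dx_{D-j}\zeta^j\equiv\zeta^Dg(1/\zeta)\pmod{\zeta^{D+1}} .$$

Hence $F_j=x_{D-j}$ for $j\le D$, and

$$c(g)\le\kappa(g)=F_0+\dots+F_D\le L_D .$$

For timespan $T$, cutting the curve at $D=T-1$ gives $c_T(g)\le L_{T-1}$.

For the lower bound, take $g_d=k_d$. The ratios $k_{d+1}/k_d=(2d+1)/(2d+2)$ are below $1$ and increasing, so this is a log-convex curve. Since $\sum_dk_d\zeta^d=(1-\zeta)^{-1/2}$, we have $k*k\equiv1$, and thus $h_d=k_d$ for $d\le D$. Theorem 2(a) gives $c(g)=L_D$. For $T=D+1$, Lemma 4 and Wallis's inequality $d\,k_d^2\le1/\pi$ give $c_T(g)\ge L_{T-1}-1/\pi$. ∎

## Appendix E: Proof of Theorem 4

*Upper bound.* Since $g,h\ge0$,

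$$G_s\sum_{d\le s}h_d\le\sum_{n\le2s}(g*h)_n=2s+1 .$$

So $c(g)\le\kappa(g)=\sum_s\Delta_s\sum_{d\le s}h_d\le2J(g)$.

*Lower bound.* If $g_1=0$, then $J(g)=1$ and the claim is trivial. Otherwise put

$$r_d=\sum_{n=0}^D\Delta_n\Big(\frac n{n+1}\Big)^d\qquad(0\le d\le D),$$

with $0^0=1$. This is a positive curve, and it is log-convex by the Cauchy–Schwarz inequality. We have $g\le er$, because $(n/(n+1))^d\ge1/e$ for $d\le n$. Also,

$$\sum_{d\le s}r_d\le\sum_n\Delta_n\min\{s+1,n+1\}=G_s .$$

Let $p$ be the inverse sequence of $r$. Then $s+1=\sum_{n\le s}(r*p)_n\le G_s\sum_{d\le s}p_d$. Hence

$$\sum_dg_dp_d=\sum_s\Delta_s\sum_{d\le s}p_d\ge J(g).$$

Lemma 4 with $\lambda=e$ gives both lower bounds.

Cutting an infinite curve at $D$ leaves the terms $d<D$ of $J$ unchanged. It replaces the remaining terms by $(D+1)g_D/G_D\le1$. The convergence criterion follows. ∎

## Appendix F: Proof of Theorem 5

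### A. Two Reductions

*Priorities.* Suppose that we have a $c$-competitive algorithm for $\theta=1$. Draw $\tau\in[1,\theta]$ with $\Pr(\tau\le y)=(1+\ln y)/(1+\ln\theta)$. Run that algorithm on the jobs with $\gamma_i\ge\tau$, and reject all others.

Let $\mathrm{OPT}_y$ be the optimum for the jobs with $\gamma_i\ge y$, with their priorities reset to $1$. Given $\tau=y$, we earn at least $y\,\mathrm{OPT}_y/c$ in expectation. So

$$c(1+\ln\theta)\,\mathbb E[\mathrm{ALG}]\ge\mathrm{OPT}_1+\int_1^\theta\mathrm{OPT}_y\,dy\ge\mathrm{OPT}.$$

We may therefore assume $\theta=1$.

*Rounding.* Simulate policy $\ell$ on the masses $v_i$, with capacity $b$ per slot. By scaling, Lemma 1 and (6) hold for any $b>0$. If the simulation admits a positive part of job $i$, book the whole job in the first slot that the simulation uses for it. The job then earns at least its simulated utility.

Of the jobs booked in a given slot, all but the last lie wholly in that slot in the simulation. Their total size is therefore at most $b+\max_iv_i$.

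### B. Proof of Part (a)

Round with $b=1-\varepsilon$, and draw $\ell$ from an optimal solution of (4). Each slot receives total size at most $1$, so the bookings are feasible. The optimal schedule, scaled by $1-\varepsilon$, is feasible for the simulated instance. Lemma 1 and (6) give

$$(1-\varepsilon)\mathrm{OPT}\le\sum_s\Delta_sA_s\le\rho(g)\,\mathbb E[\mathrm{ALG}].\qquad∎$$

### C. Proof of Part (b)

Group the slots into frames of $P$ slots, and treat each job as arriving in the frame after its true arrival. Apply the rounding to frames, with $b=P/12$. Draw $\ell$ from an optimal solution of (4) for $\hat g$. A booked job runs throughout its frame on $y_i=\lceil W_i/P\rceil\le N_i$ workers and $z_i=\lceil\xi_iy_i\rceil\le y_i$ parameter servers.

*Feasibility.* Since $P\le\xi_iW_i$, we have $y_i\le2W_i/P$ and $z_i\le3\xi_iW_i/P$. A frame receives total size at most $P/6$, so its jobs satisfy

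$$\sum_i\Big(\frac{y_i\omega_i}H+\frac{z_i\psi_i}K\Big)\le\frac3P\sum_iv_i\le\frac12 .$$

Place the workers online by first fit, using the scalar sizes $\omega_i$. Any two servers used by first fit have combined load above $1$. Needing $H+1$ servers would therefore require total load above $H/2$, which is impossible. A scalar load of at most $1$ respects every resource capacity. The same argument places the parameter servers.

*Utility of the algorithm.* Let $A_j$ refer to the simulated instance, and put $S=\sum_j(\hat g_j-\hat g_{j+1})A_j\ge A_0$. A job with simulated delay $j$ has true delay at most $(j+2)P-1$. By (6),

$$\mathbb E[\mathrm{ALG}]\ge\eta S/\rho(\hat g).$$

*Utility of the optimum.* Charge $\omega_i/H$ for each worker of job $i$ in each slot, and $\psi_i/K$ for each parameter server. The fractions $\omega_i$ or $\psi_i$ of the instances on one server sum to at most $R$. So a feasible schedule is charged at most $2RP$ per frame, which is $24R$ times the simulated capacity.

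A completed job is charged at least $v_i$. If its delay is at most $d$, it ends at most $\lceil d/P\rceil$ frames after its arrival frame. Shift the optimal schedule by one frame and scale it by $1/(24R)$. Lemma 1 then bounds the total size of its jobs with delay at most $d$ by $24R\,A_{\lceil d/P\rceil}$.

Concavity of $A$, with $A_{-1}=0$, gives two estimates:

- If $d<2P-1$, then $A_{\lceil d/P\rceil}\le A_2\le3A_0$. The weights $\Delta_d$ of these delays sum to $1-\eta$.
- If $(j+2)P-1\le d<(j+3)P-1$, then $A_{\lceil d/P\rceil}\le A_{j+3}\le4A_j$. The weights of these delays sum to $\eta(\hat g_j-\hat g_{j+1})$.

Therefore

$$\mathrm{OPT}\le24R\sum_d\Delta_dA_{\lceil d/P\rceil}\le24R\big(3(1-\eta)A_0+4\eta S\big)\le96R\,S .$$

Combining this with the bound on $\mathbb E[\mathrm{ALG}]$ proves part (b). ∎
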